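\documentclass[12pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{Calibrating Recurrent Neural Networks through Contraction around the Optimum: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the optimal contraction theorem of Valdes (2024), in corrected form. The theorem says that a sufficiently regularized recurrent neural network has unique optimal parameters, and that an explicit iteration finds them.

As printed, the statement is false: a single neuron with a steep softplus activation can satisfy its hypotheses and have two global minimizers. The missing hypothesis concerns the curvature of the activation.

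When the curvature is at most $0.97$, as it is for the logistic, hyperbolic tangent and standard softplus functions, we prove the theorem with its original threshold and iteration. Convergence holds from every starting point and for every step size in $(0,1]$. Larger curvature adds one term to the threshold, and the order of that term in the curvature is optimal.

The proof compares each iterate directly with an optimum, in a weighted norm. It needs no Sylvester equations and no invariant region.
\end{abstract}

\section{Introduction}

Neural networks are calibrated by minimizing a loss function that is rarely convex. The usual tool is gradient descent with Backpropagation (Rumelhart et al., 1986), which extends to networks whose state solves an equilibrium equation (Pineda, 1987; Bai et al., 2019; El Ghaoui et al., 2021). In general it need not reach a global minimum.

Guarantees are known in special settings, among them linear equilibrium models (Kawaguchi, 2021), over-parameterized networks (Gao et al., 2021; Ling et al., 2022), interpolation under certified conditions (Borisevich, 2026), and generalized polynomial networks with nonnegative data and weights (Gautier et al., 2016). Valdes (2024) proposed a guarantee for recurrent neural networks (RNNs). He penalizes the recurrent weights with a semicircle and rewrites the first order conditions as a fixed point equation. His main result, Theorem 1, asserts uniqueness and convergence once the penalty parameter exceeds an explicit threshold. His argument, the only one we know of, combines five lemmas with Banach's theorem on a bounded region.

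However, that argument has two gaps. The region is shown to contain the minimizers, but it is not shown to be invariant under the iteration. Also, the Lipschitz estimate (his Lemma 4.1) omits the variation of the activation's derivative. The second gap cannot be closed, because \emph{the theorem is false without a further hypothesis on the activation}.

This paper adds one hypothesis, that the derivative of the activation is $\ell$-Lipschitz, and proves the whole conclusion. For $\ell\le0.97$ the original threshold suffices. The simplification comes from a Lipschitz estimate whose constant depends on only \emph{one} of the two points being compared. Placing that point at a minimizer gives uniqueness and global convergence together, with no need to confine the iterates. The linear part of the problem reduces to a $2\times2$ matrix.

Several ingredients are borrowed. The model, the iteration, and the formulas and bounds of our Lemma 1 are due to Valdes; we prove them again. The plan of locating an interior optimum and identifying it as the only fixed point in a weighted metric appears in Gautier et al.\ (2016). Estimates centred at one point are familiar from quasi-nonexpansive maps (Petryshyn \& Williamson, 1972) and Newton's method (Wang, 1999). The identity we use for normalized vectors is the one behind the inner product inequality of Dunkl and Williams (1964). None of these works is needed to check the proof.

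We proceed as follows. First, we set out the model and its first order conditions, and prove the theorem. Next, we observe that the proof allows linear constraints on the recurrent weights. Then, we give the counterexample and conclude. The three lemmas are proved in the appendix.

\section{Recurrent networks as contractions around the optimum}

A prime denotes transposition, a dot denotes differentiation, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ of a matrix is the Frobenius norm, that is, the Euclidean norm of its entries.

\subsection{The network in the activation domain}

The rows of $X$ contain the observed regressors. The state $U$ has one row per observation and one column per neuron, and solves
\begin{equation}\label{state}
U=XV+1b'+F(U)W .
\end{equation}
Here $V$ and $W$ are the weights, $b$ is a given bias vector, and $1$ is a column of ones. We write $F(U)_{ij}=f_j(U_{ij})$ and $\dot F(U)_{ij}=\dot f_j(U_{ij})$, where the activations $f_j$ are continuously differentiable and $0\le\dot f_j\le1$.

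For $\|W\|<1$, the right side of \eqref{state} is a contraction in $U$. Hence the state is unique and, by the implicit function theorem, continuously differentiable in $(V,W)$.

\subsection{The prediction problem}

Given responses $Y$, output weights $\beta$, and parameters $\theta_V>0$ and $\theta_W>1$, we minimize
\begin{equation}\label{loss}
J(V,W)=\frac12\|Y-U\beta\|^2+\frac{\theta_V}{2}\|V\|^2
+\frac{1-\sqrt{1-\theta_W^2\|W\|^2}}{\theta_W}
\end{equation}
subject to \eqref{state} and $\|W\|\le1/\theta_W$.\footnote{Valdes prints the last term with an extra factor $1/2$, but his first order conditions and his iteration are those of \eqref{loss}. Nothing is lost: twice his printed loss is \eqref{loss} with $(Y,\beta,\theta_V)$ replaced by $(\sqrt2\,Y,\sqrt2\,\beta,2\theta_V)$.} We assume $X\ne0$ and $\beta\ne0$. These assumptions and $\theta_W>1$ are implicit in the original statement, whose constants require them. Put
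\[
Q=XX'/\theta_V,\qquad q=\text{largest eigenvalue of }Q,\qquad s=\beta'\beta,
\]
and let $\kappa$ be the spectral condition number of $I+\beta\beta'\otimes Q$.

\subsection{First order conditions as a fixed point}

Let $\mu$ be the Lagrange multiplier of \eqref{state}. For a pair $z=(U,\mu)$ define
\begin{equation}\label{defs}
\begin{aligned}
C&=F(U)'\mu, & P&=\frac{C}{\sqrt{1+\|C\|^2}},\\
Lz&=(U-Q\mu,\ \mu+U\beta\beta'),\qquad & N(z)&=\bigl(F(U)P,\ \dot F(U)\circ(\mu P')\bigr).
\end{aligned}
\end{equation}
By Lemma 1, a minimizer exists, and every minimizer has a pair $z$ with
\begin{equation}\label{foc}
V=\frac{X'\mu}{\theta_V},\qquad W=\frac{P}{\theta_W},\qquad
Lz=(1b',Y\beta')+\frac{N(z)}{\theta_W}.
\end{equation}
The same lemma shows that $\|\mu\|\le M$, $\|U\|\le R$ and $\|F(U)\|\le A$, where
\begin{equation}\label{bounds}
\begin{gathered}
M=\frac{\theta_W}{\theta_W-1}\|Y-1b'\beta\|\,\|\beta\|,\qquad
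R=\frac{\theta_W(qM+\|1b'\|)+\|F(0)\|}{\theta_W-1},\\
A=\max_{\|U\|\le R}\|F(U)\|\le R+\|F(0)\| .
\end{gathered}
\end{equation}
Valdes calls these constants $\sup\mu$, $\sup U$ and $\sup F(U)$.

The linear map $L$ is invertible by Lemma 2. Valdes's iteration solves the last equation of \eqref{foc} with its right side frozen, and takes a step of size $\delta$ towards the solution:
\begin{equation}\label{iter}
T(z)=(1-\delta)z+\delta L^{-1}\Bigl[(1b',Y\beta')+\frac{N(z)}{\theta_W}\Bigr].
\end{equation}
For $\delta>0$, the fixed points of $T$ are exactly the solutions of that equation.

\subsection{Existence, uniqueness and global convergence}

The original theorem asserts that, for small $\delta$, the map $T$ is a contraction whose iterates converge to a unique fixed point, provided that
\begin{equation}\label{orig}
\theta_W>\kappa\,\frac{1+s+q}{sq}\,(1+A^2+M^2).
\end{equation}
The last factor is the spectral norm of his matrix $G_{U,\mu}=I+(A,M)'(A,M)$.

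We measure pairs in the weighted norm
\[
|(U,\mu)|^2=r\|U\|^2+\frac1r\|\mu\|^2,\qquad r=\sqrt{s/q},
\]
which gives the two off-diagonal blocks of $L$ the same size. Let $D$ be the set of pairs with $\|F(U)\|\le A$ and $\|\mu\|\le M$.

\medskip\noindent\textbf{Theorem 1:}\\
Let every $\dot f_j$ be $\ell$-Lipschitz, and put $\ell_+=\max\{\ell-0.97,\,0\}$. Assume that $\ell\le0.97$ and \eqref{orig} holds or, more generally, that
\begin{equation}\label{rho}
\rho:=\frac{\kappa}{\theta_W}\left[\frac{s+q}{sq}(1+A^2+M^2)+\frac{\ell_+M}{s}\right]<1 .
\end{equation}
Then $J$ has exactly one minimizer. For every $\delta\in(0,1]$, its pair $z^*$ is the only fixed point of $T$, the map $T$ contracts distances between points of $D$, and for every starting point $z$,
\begin{equation}\label{rate}
|T^k(z)-z^*|\le(1-\delta+\delta\rho)^k\,|z-z^*|,\qquad k\ge0 .
\end{equation}

\noindent Demonstration:

1) By Lemma 1, there is a minimizer, and its pair $z^*$ is a fixed point of $T$ lying in $D$.

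2) Let $z_0\in D$ and let $z$ be \emph{any} pair. Lemma 2 says that $L^{-1}$ has operator norm at most $\kappa/\sqrt{sq}$, and Lemma 3 gives
\[
|N(z)-N(z_0)|\le\Bigl[\Bigl(r+\frac1r\Bigr)(1+A^2+M^2)+\frac{\ell_+M}{r}\Bigr]|z-z_0| .
\]
The product of these two constants is $\theta_W\rho$. Therefore
\[
|T(z)-T(z_0)|\le(1-\delta+\delta\rho)\,|z-z_0| .
\]

3) Taking $z_0=z^*$ and iterating gives \eqref{rate}, so $T$ has no other fixed point. Every minimizer thus has the pair $z^*$, which determines $V$ and $W$ through \eqref{foc}. QED.

\medskip
The weights computed from $T^k(z)$ through \eqref{foc} converge to the optimal ones by continuity. The proof uses \eqref{bounds} only to place $z^*$ in $D$, so $A$ and $M$ may be replaced by any bounds on $\|F(U)\|$ and $\|\mu\|$ that hold at one minimizer.

The common smooth activations have $\ell\le0.97$. The logistic function has $\ell=1/(6\sqrt3)$, and $\tanh$ has $\ell=4/(3\sqrt3)<0.77$. The softplus $\alpha^{-1}\ln(1+e^{\alpha u})$ has $\ell=\alpha/4$, so both the standard choice $\alpha=1$ and Valdes's choice $\alpha=0.05$ qualify. We do not claim that $0.97$ is the best constant.

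\section{Constrained and feedforward weights}

Suppose that $W$ must lie in a linear subspace, for instance the matrices with a given feedforward pattern of zeros. Let $\Pi$ be the orthogonal projection onto that subspace. Theorem 1 remains true, with the same constants, if we set $C=\Pi(F(U)'\mu)$ in \eqref{defs}.

Indeed, the subspace is closed under scaling, so the only change in Lemma 1 is that the condition for $W$ is projected. Lemma 2 does not involve $W$. Lemma 3 uses the definition of $C$ only through the two bounds \eqref{Cbounds}, and a projection preserves both.

\section{A simple counterexample: a steep softplus}

We now show that \eqref{orig} alone does not give uniqueness. Take one neuron, write $V=(v_1,v_2)'$ and $W=w$, and set $\beta=1$, $b=0$, $\theta_V=1$ and
\[
X=\begin{pmatrix}1&0\\-1&0\\0&1\end{pmatrix},\qquad
Y=\begin{pmatrix}1\\1\\2\end{pmatrix},\qquad
f(u)=\frac1\alpha\ln(1+e^{\alpha u}),\qquad\alpha=12\,\theta_W .
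\]
The activation is smooth and $0<\dot f<1$.

\medskip\noindent\textbf{Theorem 2:}\\
For all sufficiently large $\theta_W$ this example satisfies \eqref{orig}. Nevertheless, $J$ has at least two global minimizers, and for every $\delta$ the map $T$ has at least two fixed points with $\|U\|\le R$ and $\|\mu\|\le M$.

\medskip\noindent Demonstration:

1) All limits are taken as $\theta_W\to\infty$. Here $s=1$, $q=2$ and $\kappa=3$, while $M\to\sqrt6$, $R\to2\sqrt6$ and $F(0)\to0$. The right side of \eqref{orig} stays bounded, so \eqref{orig} eventually holds.

2) Choose any minimizer for each $\theta_W$. By Lemma 1, $N(z)$ stays bounded at its pair, so \eqref{foc} gives $z\to L^{-1}(0,Y)$. That is, $U\to(0,0,1)'$ and $\mu\to(1,1,1)'$. Since $f(u)\to\max\{u,0\}$ uniformly, we obtain $C\to1$ and $\theta_Ww\to1/\sqrt2$.

3) Fix $w$ and $v_2$ at their minimizing values, and let $u(x)$ solve $u=x+wf(u)$. Up to a constant, the loss as a function of $v_1$ is the even function
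\[
g(v_1)=\tfrac12\bigl(1-u(v_1)\bigr)^2+\tfrac12\bigl(1-u(-v_1)\bigr)^2+\tfrac12v_1^2 .
\]
The number $u_0=u(0)$ satisfies $\theta_W|u_0|\le f(u_0)\le|u_0|+(\ln2)/\alpha$. Hence $\alpha u_0\to0$ and $\ddot f(u_0)/\alpha\to1/4$. Implicit differentiation gives
\[
\dot u(0)=\frac1{1-w\dot f(u_0)}\to1,\qquad
\ddot u(0)=w\ddot f(u_0)\,\dot u(0)^3\to\frac3{\sqrt2},
\]
and consequently
\[
\ddot g(0)=1+2\dot u(0)^2-2(1-u_0)\ddot u(0)\to3-3\sqrt2<0 .
\]
So $v_1\ne0$ for large $\theta_W$, and changing its sign produces a second minimizer. By Lemma 1, both pairs are fixed points within the stated bounds. They differ because $V=X'\mu$. QED.

\medskip
In this example $\ell=3\theta_W$ and the other constants are bounded. Any valid threshold must therefore grow at least linearly in $\ell$, as the one in \eqref{rho} does.

Both minimizers have $w>0$, so the example also contradicts Theorem 2 of Valdes (2024), with $\Omega=1$ in his notation. It does not depend on how the penalty is normalized: with his printed factor $1/2$, the same steps give $\theta_Ww\to2/\sqrt5$ and $\ddot g(0)\to3-12/\sqrt5<0$.

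\section{Conclusions}

Optimal contraction follows from the existence of a minimizer, the norm of a $2\times2$ matrix, and one estimate centred at that minimizer. For activations of curvature at most $0.97$, this proves the original conclusion under the original threshold, for all starting points and all step sizes in $(0,1]$. Without a curvature restriction the original statement fails, and a term linear in the curvature restores it.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bai, S., Kolter, J. Z., \& Koltun, V. (2019). Deep equilibrium models. \emph{Advances in Neural Information Processing Systems, 32}.
\item Borisevich, A. (2026). Certified inference and training for deep equilibrium networks: A continuation framework with polynomial complexity guarantees. arXiv:2609.16485.
\item Dunkl, C. F., \& Williams, K. S. (1964). A simple norm inequality. \emph{American Mathematical Monthly, 71}, 53--54.
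\item El Ghaoui, L., Gu, F., Travacca, B., Askari, A., \& Tsai, A. (2021). Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science, 3}, 930--958.
\item Gao, T., Liu, H., Liu, J., Rajan, H., \& Gao, H. (2021). A global convergence theory for deep ReLU implicit networks via over-parameterization. arXiv:2110.05645.
\item Gautier, A., Nguyen, Q., \& Hein, M. (2016). Globally optimal training of generalized polynomial neural networks with nonlinear spectral methods. arXiv:1610.09300.
\item Kawaguchi, K. (2021). On the theory of implicit deep learning: Global convergence with implicit layers. arXiv:2102.07346.
\item Ling, Z., Xie, X., Wang, Q., Zhang, Z., \& Lin, Z. (2022). Global convergence of over-parameterized deep equilibrium models. arXiv:2205.13814.
\item Petryshyn, W. V., \& Williamson, T. E. (1972). A necessary and sufficient condition for the convergence of a sequence of iterates for quasi-nonexpansive mappings. \emph{Bulletin of the American Mathematical Society, 78}, 1027--1031.
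\item Pineda, F. J. (1987). Generalization of back-propagation to recurrent neural networks. \emph{Physical Review Letters, 59}, 2229--2232.
\item Rumelhart, D. E., Hinton, G. E., \& Williams, R. J. (1986). Learning representations by back-propagating errors. \emph{Nature, 323}, 533--536.
\item Valdes, G. (2024). Calibrating neural networks' parameters through optimal contraction in a prediction problem. arXiv:2406.10703.
\item Wang, X. (1999). Convergence of Newton's method and inverse function theorem in Banach space. \emph{Mathematics of Computation, 68}, 169--186.
\end{list}

\begin{appendices}
\section{Lemmas}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Lemma 1}

The loss $J$ has a minimizer. Every minimizer has a pair $(U,\mu)$ satisfying \eqref{foc}, with $\|\mu\|\le M$, $\|U\|\le R$ and $\|F(U)\|\le A$.

\medskip\noindent Demonstration:\\
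The loss is continuous, $W$ ranges over a compact ball, and $J\ge\theta_V\|V\|^2/2$. So a minimizer exists. It cannot have $\|W\|=1/\theta_W$: replacing $W$ by $(1-\eta)W$, for small $\eta>0$, would lower the penalty by $\sqrt{2\eta-\eta^2}/\theta_W$ and change the rest by $O(\eta)$.

The derivative of the constraint \eqref{state} in $U$ is $H\mapsto H-(\dot F(U)\circ H)W$, which is invertible because $\|W\|<1$. Lagrange's rule therefore gives $\mu$ with
\[
\theta_VV=X'\mu,\qquad
\frac{\theta_WW}{\sqrt{1-\theta_W^2\|W\|^2}}=C,\qquad
\mu=(Y-U\beta)\beta'+\dot F(U)\circ(\mu W').
\]
The middle equation inverts to $\theta_WW=P$. Together with \eqref{state}, these equations are \eqref{foc}.

Comparison with $V=0$, $W=0$ shows that $\|Y-U\beta\|\le\|Y-1b'\beta\|$. Taking norms in the equations for $\mu$ and $U$ now gives
\[
\|\mu\|\le\|Y-1b'\beta\|\,\|\beta\|+\frac{\|\mu\|}{\theta_W},\qquad
\|U\|\le q\|\mu\|+\|1b'\|+\frac{\|U\|+\|F(0)\|}{\theta_W},
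\]
and the bounds follow. QED.

\subsection{Lemma 2}

The map $L$ is invertible, and $|L^{-1}z|\le\kappa|z|/\sqrt{sq}$ for every pair $z$.

\medskip\noindent Demonstration:\\
Put $t=\sqrt{sq}$. Write $\sqrt r\,U$ and $\mu/\sqrt r$ in orthonormal eigenbases of $Q$ (on the left) and $\beta\beta'$ (on the right). In these coordinates $|\cdot|$ is Euclidean and $L$ splits into blocks
\[
\begin{pmatrix}1&-x\\y&1\end{pmatrix},\qquad\text{with inverses}\qquad
\frac1{1+xy}\begin{pmatrix}1&x\\-y&1\end{pmatrix}.
\]
Here $x$ is an eigenvalue of $rQ$ and $y$ is an eigenvalue of $\beta\beta'/r$, so $x,y\in[0,t]$. The numbers $1+xy$ are the eigenvalues of $I+\beta\beta'\otimes Q$. The largest is $1+t^2$, so each is at least $(1+t^2)/\kappa$.

The operator norm of $\left(\begin{smallmatrix}1&x\\-y&1\end{smallmatrix}\right)$ is convex in $(x,y)$, so it is largest at a corner of $[0,t]^2$. At $(t,t)$ it equals $\sqrt{1+t^2}$. At the other corners the Frobenius norm bounds it by $\sqrt{2+t^2}$. Since $\sqrt{2+t^2}\le(1+t^2)/t$, each inverse block has norm at most $\kappa/t$. QED.

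\subsection{Lemma 3}

Let every $\dot f_j$ be $\ell$-Lipschitz. Let $z_0=(U_0,\mu_0)$, $a=\|F(U_0)\|$ and $m=\|\mu_0\|$. Then, for every pair $z$,
\[
|N(z)-N(z_0)|\le\Bigl[\Bigl(r+\frac1r\Bigr)(1+a^2+m^2)+\frac{\ell_+m}{r}\Bigr]|z-z_0| .
\]

\noindent Demonstration:\\
Write $F,\dot F,C,P$ for the values at $z$, and add a subscript $0$ for those at $z_0$. Put
\[
d=|z-z_0|,\qquad h=\sqrt{ra^2+m^2/r},\qquad p=\|P_0\|<1,\qquad c=1-p^2/4 .
\]

1) \emph{The change in $P$.} Expand $C-C_0=(F-F_0)'\mu_0+F_0'(\mu-\mu_0)+(F-F_0)'(\mu-\mu_0)$. Since $\|F-F_0\|\le\|U-U_0\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Cbounds}
\|C-C_0\|\le hd+d^2/2,\qquad p\le\|C_0\|\le am .
\end{equation}
Let $\gamma=\sqrt{1+\|C\|^2}\ge1$ and consider the unit vector $e=(1,C)/\gamma=(1/\gamma,P)$. Then
\[
\|C-C_0\|^2=\|\gamma e-\gamma_0e_0\|^2=(\gamma-\gamma_0)^2+\gamma\gamma_0\|e-e_0\|^2\ge\gamma_0\|P-P_0\|^2 .
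\]
As $\gamma_0^{-1/2}=(1-p^2)^{1/4}\le c$, we find $\|P-P_0\|\le\min\{2,\ c(hd+d^2/2)\}$. Using the first bound when $chd\ge2$ and the second when $chd<2$, we obtain
\begin{equation}\label{Pbound}
h\|P-P_0\|\le(ch^2+1)\,d .
\end{equation}
This bound is linear in $d$ however far $z$ is from $z_0$.

2) \emph{The change in $N$.} We have
\[
\begin{aligned}
N(z)-N(z_0)={}&\bigl((F-F_0)P,\ \dot F\circ((\mu-\mu_0)P')\bigr)\\
&+\bigl(F_0(P-P_0),\ \dot F\circ(\mu_0(P-P_0)')\bigr)\\
&+\bigl(0,\ (\dot F-\dot F_0)\circ(\mu_0P_0')\bigr).
\end{aligned}
\]
Recall that $\|P\|\le1$ and that the entries of $\dot F$ lie in $[0,1]$. Those of $\dot F-\dot F_0$ are at most $\ell\|U-U_0\|\le\ell d/\sqrt r$ in absolute value. The three pairs therefore have weighted norms at most $d$, $h\|P-P_0\|$ and $\ell mpd/r$. By \eqref{Pbound} and $h^2\ge m^2/r$,
\begin{equation}\label{Nbound}
|N(z)-N(z_0)|\le\Bigl[2+ra^2+\frac{m^2}{r}+\frac1r\Bigl(\ell mp-\frac{m^2p^2}{4}\Bigr)\Bigr]d .
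\end{equation}

3) \emph{The constant.} We use the inequality $2xy\le x^2+y^2$ three times. First, $p^2\le amp\le4a^2+m^2p^2/16$. Second, because $0.97^2\le16/17$,
\[
0.97\,mp\le\frac{m^2}{1+m^2}+\frac4{17}\,p^2(1+m^2)\le\frac{m^2}{1+m^2}+a^2+\frac{m^2p^2}{4}.
\]
Third, $2\le r(1+m^2)+1/(r(1+m^2))$. Since $\ell mp\le0.97\,mp+\ell_+m$, the bracket in \eqref{Nbound} is at most
\[
r(1+m^2)+\frac1{r(1+m^2)}+ra^2+\frac{m^2}{r}+\frac1r\Bigl(\frac{m^2}{1+m^2}+a^2+\ell_+m\Bigr),
\]
which equals $(r+1/r)(1+a^2+m^2)+\ell_+m/r$. QED.

\end{appendices}
\end{document}
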